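# A short proof of root-n consistency for multivariate sliced inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The MSIR estimator of Coudret, Girard, and Saracco combines the sliced inverse regression (SIR) estimates obtained from the components of a multivariate response. We give an elementary and self-contained proof that it converges at rate $\sqrt n$ to the $K$-dimensional effective dimension reduction (EDR) space. The setting is the original one: independent observations, fixed dimensions and slices, a covariate with finite fourth moments and invertible covariance matrix, the linearity condition, and marginal SIR matrices of rank $K$. The proof applies one inequality between quadratic forms twice and uses no perturbation theorem for eigenvalues or eigenvectors. It also covers the weighted estimator, for any nonnegative random weights that are not all zero. The estimated directions lie within $O_p(n^{-1/2})$ of a basis of population eigenvectors that depends on the sample. Two examples show that neither this dependence nor the rank condition can be omitted.

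**Keywords:** dimension reduction, multivariate response, sliced inverse regression, root-n consistency, average of projectors.

## 1 Introduction

Dimension reduction in regression looks for a few linear combinations of a covariate $\mathbf x\in\mathbb R^p$ that carry all its information about a response. For a real response, sliced inverse regression (SIR), due to Li (1991), estimates them from the means of $\mathbf x$ over slices of the response. For a response $\mathbf y=(y^{(1)},\dots,y^{(q)})'$, Coudret, Girard, and Saracco (2013), hereafter CGS, study the model

$$
y^{(j)}=f_j(\mathbf B'\mathbf x,\varepsilon^{(j)}),\qquad j=1,\dots,q. \tag{1}
$$

Here the $f_j$ are unknown, the error vector $\boldsymbol\varepsilon$ is independent of $\mathbf x$, and $\mathbf B$ is a $p\times K$ matrix of rank $K$. The target is the EDR space $\operatorname{Span}(\mathbf B)$. As in CGS, we assume throughout that $\mathbb E((\mathbf x'\mathbf x)^2)<\infty$ and that $\Sigma:=\mathbb V(\mathbf x)$ is invertible. We also use the linearity condition:

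(LC) for each $b\in\mathbb R^p$, $\mathbb E(b'\mathbf x\mid\mathbf B'\mathbf x)$ is an affine function of $\mathbf B'\mathbf x$.

The MSIR method of CGS has two stages. It runs SIR on each component $y^{(j)}$, and then extracts $K$ leading eigenvectors from the sum of the $q$ resulting projectors. The main theorem of CGS, their Theorem 2, gives the $\sqrt n$ rate for this estimator. Their proof quotes the $\sqrt n$-consistency of univariate SIR for the first stage and invokes the stability of eigenvectors for the second.

The aim of this note is to prove the theorem without either ingredient. Let $\widehat{\mathbf V}$ be the MSIR estimate, $\widehat\Sigma$ the sample covariance matrix and $\widehat\Gamma^{(j)}$ the sample covariance matrix of the slice means for $y^{(j)}$. We show that there is a constant $c>0$ such that, with probability tending to one,

$$
\|\widehat{\mathbf V}'\widehat\Sigma z\|^2\le\frac1c\sum_{j=1}^q z'\widehat\Gamma^{(j)}z\qquad\text{for all }z\in\mathbb R^p. \tag{2}
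$$

When $z$ is $\Sigma$-orthogonal to the EDR space, the right-hand side is a weighted sum of squares of averages that estimate zero. It is therefore $O_p(n^{-1})$, which gives the rate.

Two points that are implicit in CGS are made explicit here. First, each marginal SIR matrix is taken to have rank $K$, which is what provides the constant $c$. Second, the population eigenvectors all share one eigenvalue, so they are only defined up to an orthogonal transformation and must be aligned with the estimates.

Section 2 recalls univariate SIR and the available arguments. Section 3 states the inequality and the theorems, and Section 4 treats the two points above through examples. Section 5 concludes. The results of Section 3 are proved in the Appendix.

## 2 Brief review of SIR and of existing arguments

### 2.1 Univariate SIR

**Slicing step.** For each $j$, the range of $y^{(j)}$ is cut into slices $s^{(j)}_1,\dots,s^{(j)}_{H^{(j)}}$ with probabilities $p_h^{(j)}>0$. Write $\mu:=\mathbb E(\mathbf x)$, $\mathbf m_h^{(j)}:=\mathbb E(\mathbf x\mid y^{(j)}\in s_h^{(j)})$ and

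$$
\Gamma^{(j)}:=\sum_h p_h^{(j)}(\mathbf m_h^{(j)}-\mu)(\mathbf m_h^{(j)}-\mu)'.
$$

SIR retains the eigenvectors of $\Sigma^{-1}\Gamma^{(j)}$ with nonzero eigenvalues. CGS take the number of these eigenvalues to be $K$ (their Section 2.1 and Appendix A.2). We record this as a condition:

(R) $\Gamma^{(j)}$ has rank $K$ for $j=1,\dots,q$.

**Estimation step.** Given a sample of size $n$, let $\bar{\mathbf x}$ and $\widehat\Sigma$ be the empirical mean and covariance matrix of the covariate. Let $\hat p_h^{(j)}$ be the proportion of observations in the slice $s_h^{(j)}$, and $\widehat{\mathbf m}_h^{(j)}$ the average of their covariates. Then

$$
\widehat\Gamma^{(j)}:=\sum_h\hat p_h^{(j)}(\widehat{\mathbf m}_h^{(j)}-\bar{\mathbf x})(\widehat{\mathbf m}_h^{(j)}-\bar{\mathbf x})'.
$$

### 2.2 Combining several estimates

**Pooling and averaging.** Pooled marginal slicing (Aragon, 1997) works with a weighted sum of the $\widehat\Gamma^{(j)}$. Its matrix, with equal weights, is the one on the right-hand side of (2). MSIR adds projectors instead. Related constructions appear in Liski, Nordhausen, Oja, and Ruiz-Gazen (2012) for general subspaces, in Chavent et al. (2014) for SIR on data streams, and in Fan, Wang, Wang, and Zhu (2019) for distributed principal component analysis.

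**Perturbation arguments.** The proof in CGS is the only one that we know in the literature for MSIR itself. It passes from convergence of a matrix to convergence of its eigenvectors, once inside the quoted theorem of Li (1991) and once more for the sum of projectors. For $K\ge2$, the latter step has to be read as a statement about eigenspaces (see Section 4.1).

The standard way to write this out in full has three parts. One symmetrizes the eigenproblems, which requires a bound on $\widehat\Sigma^{-1/2}-\Sigma^{-1/2}$. One then applies the theorem of Davis and Kahan (1970), in the form given by Yu, Wang, and Samworth (2015), to each marginal matrix. Finally one applies it to the averaged projector, as Fan et al. (2019) do. The variational $\sin\Theta$ theorem of Vu and Lei (2013) can be substituted for that of Davis and Kahan, and is the closest in spirit to our argument.

**The present argument.** These tools compare the eigenspaces of two matrices across a spectral gap. Lemma 1 below concerns a single matrix and replaces all three parts. It suffices because the SIR matrices vanish on the complement of the EDR space.

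The ingredients are classical. The lemma rests on the dimension count from the Courant–Fischer theorem, and bases are aligned by the usual polar decomposition (see Horn and Johnson, 2013). The conditioning argument in Appendix A.2 is that of Li (1991), whose test for dimension also relies on the order $n^{-1}$ of the SIR matrix in the null directions. Treating the EDR directions and their complement separately is likewise a feature of Lin, Zhao, and Liu (2018). Our contribution is the reduction of both stages of MSIR to (2).

## 3 A direct approach to multivariate SIR

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathbf S$ and $\mathbf A$ be symmetric $p\times p$ matrices, with $\mathbf S$ positive definite and $\mathbf A$ positive semidefinite. A *leading basis of* $(\mathbf A,\mathbf S)$ is a $p\times K$ matrix $\mathbf U$ with $\mathbf U'\mathbf S\mathbf U=\mathbf I_K$ whose columns are eigenvectors of $\mathbf S^{-1}\mathbf A$ for its $K$ largest eigenvalues. Ties may be broken in any way.

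**Lemma 1.** *Let $\mathbf U$ be a leading basis of $(\mathbf A,\mathbf S)$ and let $c>0$. If $b'\mathbf Ab\ge c\,b'\mathbf Sb$ for all $b$ in some subspace of dimension $K$, then*

$$
c\,\|\mathbf U'\mathbf Sz\|^2\le z'\mathbf Az\qquad\text{for all }z\in\mathbb R^p.
$$

See Appendix A.1 for the proof.

### 3.1 Population version

Only the span of $\mathbf B$ matters, so we normalize it by $\mathbf B'\Sigma\mathbf B=\mathbf I_K$ and extend it to a $\Sigma$-orthonormal basis $[\mathbf B,\mathbf Z]$ of $\mathbb R^p$. Thus

$$
\mathbf B\mathbf B'\Sigma+\mathbf Z\mathbf Z'\Sigma=\mathbf I_p. \tag{3}
$$

Let $\mathbf B^{(j)}$ be a leading basis of $(\Gamma^{(j)},\Sigma)$, and put $\mathbb B:=[\mathbf B^{(1)},\dots,\mathbf B^{(q)}]$. The population MSIR directions $\mathbf V=[v_1,\dots,v_K]$ maximize

$$
Q(\mathbf D):=\frac1{Kq}\sum_{j=1}^q\operatorname{Trace}\big(\mathbf D\mathbf D'\Sigma\,\mathbf B^{(j)}\mathbf B^{(j)\prime}\Sigma\big)
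$$

among the $p\times K$ matrices with $\mathbf D'\Sigma\mathbf D=\mathbf I_K$. The following statement contains Theorem 1 of CGS.

**Theorem 1.** *Suppose that model (1), (LC) and (R) hold. Then $\ker\Gamma^{(j)}=\operatorname{Span}(\mathbf Z)$ for every $j$, and $\mathbb B\mathbb B'\Sigma=q\,\mathbf B\mathbf B'\Sigma$. The maximizers of $Q$ are exactly the $\Sigma$-orthonormal bases of the EDR space, which is the eigenspace of $\mathbb B\mathbb B'\Sigma$ for its only nonzero eigenvalue $q$.*

This is proved in Appendix A.2.

### 3.2 Sample version

Let $\widehat{\mathbf B}^{(j)}$ be a leading basis of $(\widehat\Gamma^{(j)},\widehat\Sigma)$, and put $\widehat{\mathbb B}:=[\widehat{\mathbf B}^{(1)},\dots,\widehat{\mathbf B}^{(q)}]$. The MSIR estimate $\widehat{\mathbf V}=[\hat v_1,\dots,\hat v_K]$ consists of $K$ leading $\widehat\Sigma$-orthonormal eigenvectors of $\widehat{\mathbb B}\widehat{\mathbb B}'\widehat\Sigma$. In other words, it is a leading basis of $(\widehat\Sigma\widehat{\mathbb B}\widehat{\mathbb B}'\widehat\Sigma,\widehat\Sigma)$.

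Any measurable choice of these bases is allowed. If a slice is empty or $\widehat\Sigma$ is singular, the estimates may be defined arbitrarily.

### 3.3 The asymptotic result

The dimensions $p$, $q$ and $K$ are fixed, and the sampling assumptions are:

- (A1) The pairs $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, are independent copies of $(\mathbf x,\mathbf y)$.
- (A2) The slices are fixed, finite in number and of positive probability.

CGS also assume that the slice counts tend to infinity, which holds almost surely under (A1) and (A2).

**Theorem 2.** *Suppose that model (1), (LC), (R), (A1) and (A2) hold. There are random orthogonal $K\times K$ matrices $\mathbf O_n$ such that the columns $v_1,\dots,v_K$ of $\mathbf B\mathbf O_n$, which are $\Sigma$-orthonormal leading eigenvectors of $\mathbb B\mathbb B'\Sigma$, satisfy*

$$
\hat v_k=v_k+O_p(n^{-1/2}),\qquad k=1,\dots,K.
$$

*In particular, the projector onto the estimated EDR space satisfies*

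$$
\widehat{\mathbf V}\widehat{\mathbf V}'\widehat\Sigma=\mathbf B\mathbf B'\Sigma+O_p(n^{-1/2}).
$$

Appendix A.3 contains the proof.

*Remark 1.* For $K=1$, $\mathbf O_n$ is just a sign. In general the conclusion can also be written $\widehat{\mathbf V}\mathbf O_n'=\mathbf B+O_p(n^{-1/2})$. Hence every prescribed maximizer of $Q$ is approached at rate $\sqrt n$ by a $\widehat\Sigma$-orthonormal basis of the estimated space.

### 3.4 The weighted version

Given weights $w_1,\dots,w_q$, let $\widehat{\mathbf V}_w$ be a leading basis of

$$
\Big(\sum_{j=1}^qw_j\,\widehat\Sigma\widehat{\mathbf B}^{(j)}\widehat{\mathbf B}^{(j)\prime}\widehat\Sigma,\ \widehat\Sigma\Big).
$$

**Theorem 3.** *Under the assumptions of Theorem 2, its conclusions hold for $\widehat{\mathbf V}_w$, for any random weights that are nonnegative and not all zero with probability tending to one.*

The proof is in Appendix A.4.

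The wMSIR estimator of CGS takes $w_j$ proportional to the share of the $K$ largest eigenvalues in the trace of $\widehat\Sigma^{-1}\widehat\Gamma^{(j)}$. These weights are positive with probability tending to one. Their population values are all $1/q$, so the population eigenvectors are those of Theorem 1. Theorem 3 of CGS is therefore a special case, and no convergence of the weights has to be checked.

## 4 Two examples

These examples concern the formulation of Theorem 2 and play no part in its proof.

### 4.1 The population basis cannot be fixed in advance

Take $p=3$, $K=q=2$ and $\mathbf x\sim\mathcal N_3(0,\mathbf I_3)$. Let $y^{(1)}\in[0,2\pi)$ be the polar angle of the first two coordinates of $\mathbf x$, and let $y^{(2)}=y^{(1)}+\pi/3$ modulo $2\pi$. For both components, cut $[0,2\pi)$ into three equal intervals. The slice means form equilateral triangles in the EDR plane, so all the assumptions of Theorem 2 hold. We show that the line spanned by $\hat v_1$ does not converge in probability to any fixed line of this plane.

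We first check that this line is uniquely defined. Write the $n\times3$ matrix of covariates as $\mathbf X=[\mathbf X_0,\mathbf g]$, where $\mathbf g$ is the last column. Let $F_j\subset\mathbb R^n$ consist of the vectors with zero sum that are constant on each slice of $y^{(j)}$. Let $G_n$ be the event that each of the six sectors cut out by the two slicings contains an observation and that $\mathbf X_0'F_1=\mathbf X_0'F_2=\mathbb R^2$. This event depends only on $\mathbf X_0$, and $\mathbb P(G_n)\to1$ by the law of large numbers.

On $G_n$, the range of $\widehat\Gamma^{(j)}$ is the plane $\mathbf X'F_j$, and $F_1\cap F_2=\{0\}$. Hence $F_1+F_2$ has dimension four and contains a vector $f\ne0$, depending only on $\mathbf X_0$, with $\mathbf X_0'f=0$. Almost surely $\mathbf g'f\ne0$, so $\mathbf X'(F_1+F_2)=\mathbb R^3$. The two estimated planes $\widehat\Sigma^{-1}\mathbf X'F_j$ are thus distinct. The sum of their projectors has the simple largest eigenvalue $2$, and $\hat v_1$ spans their intersection $L_n$.

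Now rotate every $\mathbf x_i$ by $2\pi/3$ about the third axis. This preserves the law of the sample, permutes the slices, preserves $G_n$ and rotates $L_n$. A nonrandom limit of $L_n$ would be invariant under this rotation, and no line of the EDR plane is.

### 4.2 The rank condition cannot be omitted

Take $p=2$, $K=q=1$, $\mathbf x\sim\mathcal N_2(0,\mathbf I_2)$, and let $y$ be the square of the first coordinate of $\mathbf x$. Use two slices separated by the median of $y$. By symmetry $\Gamma^{(1)}=0$, so (R) fails, while the other assumptions hold.

The estimated direction is that of $\sqrt n\,\widehat\Sigma^{-1}(\widehat{\mathbf m}_1^{(1)}-\widehat{\mathbf m}_2^{(1)})$. By the central limit theorem, this vector converges in distribution to $\mathcal N_2(0,4\mathbf I_2)$. Its direction is asymptotically uniform, so the estimator is not consistent.

## 5 Concluding remarks

Under the assumptions of Theorem 2, the rate of MSIR and wMSIR follows from the rate of sample means through inequality (2). No sample eigenvalue has to be shown to converge, and ties between eigenvalues need no separate treatment. The $\sqrt n$-consistency of the univariate SIR space, which was an input of the original proof, comes out as the case $q=1$. We have not tried to optimize the dependence of (2) on $q$, which would matter if the number of responses grew with $n$.

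## A Proofs

### A.1 Proof of Lemma 1

Extend the columns of $\mathbf U$ to an $\mathbf S$-orthonormal basis $u_1,\dots,u_p$ of eigenvectors of $\mathbf S^{-1}\mathbf A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. The given subspace has dimension $K$, so it contains some $b\ne0$ in $\operatorname{Span}(u_K,\dots,u_p)$. Then $c\,b'\mathbf Sb\le b'\mathbf Ab\le\lambda_K\,b'\mathbf Sb$, whence $\lambda_K\ge c$. For every $z$,

$$
z'\mathbf Az=\sum_{i=1}^p\lambda_i(u_i'\mathbf Sz)^2\ge c\sum_{i=1}^K(u_i'\mathbf Sz)^2=c\,\|\mathbf U'\mathbf Sz\|^2.\qquad\square
$$

### A.2 Proof of Theorem 1

The vector $\xi:=\mathbf Z'(\mathbf x-\mu)$ is centered and uncorrelated with $\mathbf B'\mathbf x$. By (LC), $\eta:=\mathbb E(\xi\mid\mathbf B'\mathbf x)$ is affine in $\mathbf B'\mathbf x$, so $\mathbb E(\eta'\eta)=\mathbb E(\eta'\xi)=0$. Since $\boldsymbol\varepsilon$ is independent of $\mathbf x$, we get $\mathbb E(\xi\mid\mathbf B'\mathbf x,\boldsymbol\varepsilon)=\eta=0$, and so $\mathbb E(\xi\mid\mathbf y)=0$ by (1). Therefore

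$$
\mathbf Z'(\mathbf m_h^{(j)}-\mu)=0\qquad\text{for all }h\text{ and }j. \tag{4}
$$

Thus $\Gamma^{(j)}\mathbf Z=0$, and (R) gives $\ker\Gamma^{(j)}=\operatorname{Span}(\mathbf Z)$.

The columns of $\mathbf B^{(j)}$ have nonzero eigenvalues, so they are $\Sigma$-orthogonal to this kernel and form a $\Sigma$-orthonormal basis of $\operatorname{Span}(\mathbf B)$. Hence $\mathbf B^{(j)}\mathbf B^{(j)\prime}=\mathbf B\mathbf B'$ and $\mathbb B\mathbb B'\Sigma=q\,\mathbf B\mathbf B'\Sigma$. By (3), $Q(\mathbf D)=1-\|\mathbf Z'\Sigma\mathbf D\|^2/K$, which is maximal exactly when $\operatorname{Span}(\mathbf D)=\operatorname{Span}(\mathbf B)$. $\square$

### A.3 Proof of Theorem 2

**Sample means.** By Chebyshev's inequality and (A2), the statistics $\bar{\mathbf x}$, $\widehat\Sigma$, $\hat p_h^{(j)}$ and $\widehat{\mathbf m}_h^{(j)}$ are within $O_p(n^{-1/2})$ of their population values. By (4), for each column $z$ of $\mathbf Z$,

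$$
z'\widehat\Gamma^{(j)}z=\sum_h\hat p_h^{(j)}\big(z'(\widehat{\mathbf m}_h^{(j)}-\bar{\mathbf x})\big)^2=O_p(n^{-1}). \tag{5}
$$

Since $\ker\Gamma^{(j)}=\operatorname{Span}(\mathbf Z)$, we can fix $c>0$ such that every $\mathbf B'(\Gamma^{(j)}-c\Sigma)\mathbf B$ is positive definite. Positive definiteness is an open condition. So, with probability tending to one, no slice is empty and the matrices $\widehat\Sigma-\Sigma/2$ and $\mathbf B'(\widehat\Gamma^{(j)}-c\widehat\Sigma)\mathbf B$ are all positive definite. We work on this event. On it, $\widehat{\mathbf V}$ is bounded by a constant, because $\widehat{\mathbf V}'\widehat\Sigma\widehat{\mathbf V}=\mathbf I_K$.

**The two stages.** The quadratic form of $\widehat\Sigma\widehat{\mathbb B}\widehat{\mathbb B}'\widehat\Sigma$ is $b\mapsto\sum_j\|\widehat{\mathbf B}^{(j)\prime}\widehat\Sigma b\|^2$. On $\operatorname{Span}(\widehat{\mathbf B}^{(1)})$, its first term alone equals $b'\widehat\Sigma b$. Lemma 1, with $\mathbf S=\widehat\Sigma$, therefore applies to this matrix with constant $1$. It also applies to each $\widehat\Gamma^{(j)}$, with the subspace $\operatorname{Span}(\mathbf B)$ and constant $c$. Hence, for all $z$,

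$$
\|\widehat{\mathbf V}'\widehat\Sigma z\|^2\ \le\ \sum_{j=1}^q\|\widehat{\mathbf B}^{(j)\prime}\widehat\Sigma z\|^2\ \le\ \frac1c\sum_{j=1}^qz'\widehat\Gamma^{(j)}z. \tag{6}
$$

By (5) and (6), $\mathbf Z'\widehat\Sigma\widehat{\mathbf V}=O_p(n^{-1/2})$. As $\widehat{\mathbf V}$ is bounded, the same holds for $\mathbf Z'\Sigma\widehat{\mathbf V}$. Then (3) gives

$$
\widehat{\mathbf V}=\mathbf B\mathbf C+O_p(n^{-1/2}),\qquad\text{where }\mathbf C:=\mathbf B'\Sigma\widehat{\mathbf V}\text{ is bounded.}
$$

**Normalization.** It follows that $\mathbf I_K=\widehat{\mathbf V}'\widehat\Sigma\widehat{\mathbf V}=\mathbf C'\mathbf C+O_p(n^{-1/2})$. Write $\mathbf C=\mathbf O_n\mathbf T$ with $\mathbf O_n$ orthogonal and $\mathbf T$ symmetric positive semidefinite. Since $|t-1|\le|t^2-1|$ for each eigenvalue $t\ge0$ of $\mathbf T$,

$$
\|\mathbf C-\mathbf O_n\|=\|\mathbf T-\mathbf I_K\|\le\|\mathbf C'\mathbf C-\mathbf I_K\|=O_p(n^{-1/2}).
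$$

Therefore $\widehat{\mathbf V}=\mathbf B\mathbf O_n+O_p(n^{-1/2})$. Multiplying out gives $\widehat{\mathbf V}\widehat{\mathbf V}'\widehat\Sigma=\mathbf B\mathbf B'\Sigma+O_p(n^{-1/2})$. $\square$

### A.4 Proof of Theorem 3

Rescaling the weights does not change the leading bases, so assume that the largest weight is $w_{j_0}=1$. Lemma 1, with the subspace $\operatorname{Span}(\widehat{\mathbf B}^{(j_0)})$ and constant $1$, gives

$$
\|\widehat{\mathbf V}_w'\widehat\Sigma z\|^2\le\sum_jw_j\|\widehat{\mathbf B}^{(j)\prime}\widehat\Sigma z\|^2\le\sum_j\|\widehat{\mathbf B}^{(j)\prime}\widehat\Sigma z\|^2 .
$$

So (6) holds for $\widehat{\mathbf V}_w$, and the rest of Appendix A.3 applies unchanged. $\square$
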